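# Dual knockoff filters: exact false discovery envelopes for aligned statistics, and the price of disagreeing signs

Claude

*Autonomous unpublished manuscript*

## Abstract

The α-KIDS procedure selects a feature when either of two knockoff statistics passes its own data-driven threshold. We determine what the sign symmetry of knockoffs can guarantee for such a rule. When the $K$ statistics of each null feature agree in sign, we prove that $K$ disjoint rankings are least favorable. This characterizes all nondecreasing bounds on false discoveries, expressed through the knockoff count, that hold simultaneously over all thresholds. Linear bounds have an exact closed-form error probability. For two statistics whose signs may disagree, the worst tail probability of the false discovery ratio asymptotically doubles. We also find the smallest square-root correction to the filter. With two statistics, a fixed level $\alpha$ and $s\to\infty$ active features, all of them retained, the worst false discovery rate over feasible threshold choices is $\alpha+(4+o(1))\sqrt{\alpha(1-\alpha)/(\pi s)}$. Agreement of signs lowers the constant $4$ to $2\sqrt2$.

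**Keywords** FDR control; feature screening; knockoffs; least favorable configuration; simultaneous inference; stochastic ordering

## 1 Introduction

A censored survival outcome has two parts, a follow-up time and an event indicator, and a gene may be informative about either. Urmi, Ke and Bandyopadhyay [13] therefore compute two knockoff statistics for each feature. Their α-KIDS procedure reports the union of the two top lists. Its thresholds form a minimal element of a partially ordered set, and there may be many such elements. The authors state that the false discovery rate (FDR) is at most $\alpha$, and that sufficiently strong active features are all retained with high probability. The FDR argument applies optional sampling to a two-parameter process. Since the analyst chooses among threshold pairs after seeing the signs, we ask for the best guarantee that allows this choice.

For one ranking, the theory is well developed. The knockoff filter controls the FDR [1, 2], and Janson and Su [4] control the number of false discoveries through a negative binomial law. Katsevich and Ramdas [5] give bounds that hold at all thresholds simultaneously, with refinements in [8, 9]. Katsevich and Sabatti [6] handle several thresholds by applying a maximal inequality to each ranking separately. Adaptive knockoffs [11] can use several scores, but restrict the order in which signs are revealed. Zhang [15] shows that a single threshold can fail when signs are dependent across features. In our setting, sign symmetry holds exactly.

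The obstacle with several rankings is overlap. A positive null shared by two lists is discovered only once, which helps. A shared negative is charged only once, which hurts. The relevant overlap is among the null features, so it is unknown.

We obtain three results.

1. For statistics with agreeing signs, overlap never makes the error worse than it is for long disjoint lists. This gives exact simultaneous bounds for any number of rankings.
2. Disagreeing signs are strictly worse. For two statistics, the asymptotic loss is a factor $2$ in tail probability and, when all active features are retained, a factor $\sqrt2$ in excess FDR. No constant offset removes the excess.
3. Among monotone ways of combining thresholded statistics, with the knockoff count formed by the same rule, only unions admit a bound free of the dimension.

The main tool is a comparison inequality in the spirit of Slepian [12] and of van den Berg and Kesten [14], proved by interchanging adjacent list entries. Our extremal example with disagreeing signs realizes the random walk transform studied by Pitman [10].

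Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. Proofs are in the Supplementary Materials.

## 2 Statistical Methods

### 2.1 Assumptions and the Filter

Feature $j\in\{1,\dots,p\}$ has statistics $W_j=(W_{j,1},\dots,W_{j,K})$. Let $\mathcal A$ be the active set, and call the other features null. Throughout we assume the following.

**(C1)** Replacing $W_j$ by $-W_j$ for any fixed set of null features leaves the joint law of $(W_1,\dots,W_p)$ unchanged.

Exact knockoffs with antisymmetric statistics satisfy (C1) by the swap argument of [2]. After sample splitting, the condition holds given the screening sample. A swap reverses all $K$ signs of a feature together, so it says nothing about how those signs are related. We call the statistics *aligned* if they also satisfy:

**(C2)** $W_{j,l}W_{j,l'}\ge0$ for every null $j$ and all $l,l'$.

Alignment can be enforced. For each feature, choose a leading nonzero coordinate using only magnitudes, and set the coordinates of opposite sign to zero. This operation commutes with sign flips and so preserves (C1).

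For $t\in(0,\infty]^K$, define

$$
\widehat{\mathcal A}(t)=\{j:W_{j,l}\ge t_l\text{ for some }l\},\qquad
\widehat N(t)=\#\{j:W_{j,l}\le -t_l\text{ for some }l\}.
$$

Write $R(t)=|\widehat{\mathcal A}(t)|$, $V(t)=|\widehat{\mathcal A}(t)\setminus\mathcal A|$ and $\mathrm{FDP}(t)=V(t)/(R(t)\vee1)$. Given $c\ge1$ and $\lambda\ge0$, call $t$ *feasible* if

$$
c+\lambda\sqrt{\widehat N(t)}+\widehat N(t)\le\alpha R(t). \tag{1}
$$

The filter of [13] has $K=2$, $c=1$ and $\lambda=0$. It takes a coordinatewise minimal feasible pair whose coordinates are observed magnitudes or $\infty$.

### 2.2 A Comparison Inequality

A *list* is a sequence of distinct indices. Given $K$ lists, a *union* is a set obtained by choosing a finite, possibly empty, prefix of each list and merging these prefixes.

A measurable family $\mathcal G$ of finite multisets of real numbers is *increasing* if raising one element of a member gives another member. Nothing is required of multisets of different sizes.

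**Proposition 1.** *Attach i.i.d. real random variables $\xi_j$ to the indices, and let $\mathcal G$ be increasing. For any $K$ finite lists, the probability*

$$
P\big(\{\xi_j:j\in L\}\in\mathcal G\text{ for some union }L\big)
$$

*is at most its value for $K$ disjoint infinite lists.*

In particular, the largest sum over a union is stochastically dominated by a sum of $K$ independent random walk maxima. No such inequality holds pathwise for the walks along the original lists, because a shared negative weight is paid only once.

### 2.3 Simultaneous Bounds

An *envelope* is a nondecreasing function $b:\{0,1,\dots\}\to(0,\infty]$. Consider $K$ independent infinite sequences of fair signs. Let $P_K(b)$ be the probability that, for some $n$, one can choose a prefix of each sequence so that together they contain $n$ minus signs and at least $b(n)$ plus signs.

**Theorem 1 (Exact Envelopes).** *Under (C1) and (C2), every envelope satisfies*

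$$
P\big\{V(t)\ge b(\widehat N(t))\text{ for some }t\big\}\le P_K(b).
$$

*The supremum of the left side, over all $p$ and all such statistics, equals $P_K(b)$.*

*If $b(n)=xn+u$ for integers $x\ge2$ and $u\ge1$, then*

$$
P_K(b)=\rho_x^{u}\sum_{i=0}^{K-1}\binom{u+i-1}{i}(1-\rho_x)^i, \tag{2}
$$

*where $\rho_x$ is the root in $(1/2,1)$ of $2\rho=1+\rho^{x+1}$.*

Thus an envelope is valid at level $\gamma$ for all aligned statistics if and only if $P_K(b)\le\gamma$. The criterion involves neither $p$ nor the rankings. For $K=2$ and $u=x$, it gives the sharp maximal inequality

$$
P\Big\{\sup_t\frac{V(t)}{1+\widehat N(t)}\ge x\Big\}\le\rho_x^x\{1+x(1-\rho_x)\}. \tag{3}
$$

The statistics of [13] need not be aligned, and the difference matters.

**Theorem 2 (Disagreeing Signs).** *Let $K=2$, and take suprema over all $p$ and all statistics satisfying (C1). For every integer $x\ge1$,*

$$
\sup P\{\widehat N(t)=0\text{ and }V(t)\ge x\text{ for some }t\}=(x+1)2^{-x}.
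$$

*For every integer $x\ge4$,*

$$
(x+1)2^{-x}\le\sup P\Big\{\sup_t\frac{V(t)}{1+\widehat N(t)}\ge x\Big\}
\le\frac{(x+1)2^{-x}}{\{1-e(x+1)2^{-x}\}^2}.
$$

*As $x\to\infty$, the latter supremum is asymptotic to twice the right side of (3).*

### 2.4 FDR after Choosing the Thresholds

Proposition 1 also gives a finite-sample bound for arbitrary signs and arbitrary threshold choices.

**Theorem 3 (Excess FDR).** *Assume (C1). Put $K'=K$ if (C2) holds, and $K'=2K-1$ otherwise. If a data-dependent $\hat t$ satisfies $\widehat N(\hat t)\le\alpha R(\hat t)$, then for every $r\ge1$,*

$$
E\big[\mathrm{FDP}(\hat t)\,I\{R(\hat t)\ge r\}\big]\le\alpha+2\sqrt{K'\alpha/r}+2K'/r .
$$

In the sure screening regime sought in [13], we can identify the exact constant. Define

$$
\mathcal R_s=\sup E\big[\mathrm{FDP}(\hat t)\,I\{\mathcal A\subseteq\widehat{\mathcal A}(\hat t)\}\big].
$$

The supremum is over $p$, over statistics in a specified class with $|\mathcal A|=s$, and over rules that choose a feasible $\hat t$ or select nothing. For independent standard Brownian motions $B_l$, put

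$$
\kappa_K=\sqrt2\,E\max\Big\{\sum_{l=1}^KB_l(y_l):y_l\ge0,\ \sum_ly_l=1\Big\}.
$$

**Theorem 4 (Smallest Correction).** *Fix $K$, $\alpha\in(0,1)$, $c\ge1$ and $\lambda\ge0$. As $s\to\infty$,*

$$
\mathcal R_s=\alpha+\{\kappa-\lambda+o(1)\}\sqrt{\frac{\alpha(1-\alpha)}{s}}, \tag{4}
$$

*with the following constants.*

1. *Under (C1) and (C2), $\kappa=\kappa_K$. Here $\kappa_2=\sqrt{8/\pi}$ and $\kappa_K\ge\sqrt{8\lfloor K/2\rfloor/\pi}$.*
2. *Under (C1) alone with $K=2$, $\kappa=4/\sqrt\pi$.*

*In each case there are statistics for which a minimal feasible vector with the most discoveries always retains $\mathcal A$ and has FDR given by (4). In case 2 with $\lambda=0$, its FDP exceeds $\alpha$ with probability tending to one.*

Sign symmetry therefore cannot give $\mathrm{FDR}\le\alpha$ for every minimal feasible pair, whatever constant offset is used. Any $\lambda<\kappa$ fails as well. Any $\lambda>\kappa$ restores control for large $s$, provided sure screening fails with probability $o(s^{-1/2})$. The lower bound on $\kappa_K$ shows that the factor $\sqrt K$ in Theorem 3 is necessary.

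### 2.5 Other Combining Rules

Let $\varphi:\{0,1\}^K\to\{0,1\}$ be nonconstant and nondecreasing. One could select feature $j$ by applying $\varphi$ to the indicators $I\{W_{j,l}\ge t_l\}$, and define $\widehat N(t)$ by applying the same rule to $-W_j$. If $\varphi$ is a disjunction of some of its inputs, the results above apply. They extend to no other $\varphi$.

**Proposition 2.** *Suppose $\varphi$ is not such a disjunction. There are aligned statistics satisfying (C1), with all features null, such that with probability tending to one as $p\to\infty$, some $t$ has $\widehat N(t)=0$ and $V(t)\ge\lfloor\frac12\log_2p\rfloor$.*

*Hence no finite envelope is valid for all $p$ at any level below one. For fixed $\alpha,c,\lambda$, every rule that uses a feasible vector whenever one exists has FDR tending to one.*

## 3 Examples

Below, the $\varepsilon_j$ are independent fair signs.

**Example 1 (Disjoint lists).** Split $Kq$ null features into $K$ groups of size $q$. In group $l$, only coordinate $l$ is nonzero, with magnitudes $1,\dots,q$ and signs $\varepsilon_j$. As $q\to\infty$, this configuration attains the bound of Theorem 1.

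Table 1 evaluates (2) at slope $4$, where $\rho_4\approx0.5188$. For comparison, one can apply the bound of [5] to each list at level $\gamma=0.05/K$ and add the results. This gives $\sum_l\lfloor C(1+\widehat N_l)\rfloor$, where $C=\log(1/\gamma)/\log(2-\gamma)$ and $\widehat N_l$ is the knockoff count in list $l$.

Table 1: Simultaneous 95% upper bounds on $V(t)$ for aligned statistics.

| $K$ | Bound from Theorem 1 | Worst failure probability | Worst failure probability if lowered by one | Summed bound of [5] is at least |
|---|---|---|---|---|
| 1 | $4\widehat N+4$ | 0.038 | 0.072 | $4\widehat N+4$ |
| 2 | $4\widehat N+6$ | 0.044 | 0.076 | $5\widehat N+10$ |
| 3 | $4\widehat N+8$ | 0.043 | 0.069 | $5\widehat N+15$ |

**Example 2 (Opposed lists).** Give $m$ null features the statistics

$$
W_j=\varepsilon_j\,(2m+1-j,\ -m-j),\qquad j=1,\dots,m.
$$

The two rankings are reversed and the signs disagree. For each $i\in\{0,\dots,m\}$, some threshold pair reads features $1,\dots,i$ through the first statistic only, and the remaining features through the second only. With $S_i=\varepsilon_1+\dots+\varepsilon_i$, this pair has

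$$
V+\widehat N=m,\qquad V-\widehat N=2S_i-S_m. \tag{5}
$$

The largest difference is Pitman's transform $2\max_iS_i-S_m$.

Each of the $m+1$ sign patterns consisting of pluses followed by minuses allows $V=m$ with $\widehat N=0$. For $m=7$ these patterns have total probability $0.0625$. The second row of Table 1 therefore fails without alignment.

## 4 Discussion

For aligned statistics, simultaneous inference over all thresholds reduces to one calculation with disjoint lists. Proposition 1 allows any i.i.d. real weights, so it also applies to biased signs and to independent uniform null p-values with several prior orderings.

Our lower bounds are worst cases under the stated sign conditions. We do not claim that the kernel statistics of [13] generate these configurations. The rule attaining (4) is permitted by the threshold definition in [13], but differs from the average-utility tie-break recommended there. Theorem 4 is asymptotic and concerns the sure screening event. The exact worst case for a general envelope with disagreeing signs remains open.

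# Supplementary Materials

## 5 Theorems and Proofs

### 5.1 Lemmas and Proofs

By (C1), multiplying each null vector by an independent fair sign $\varepsilon_j$ preserves the joint law. Conditioning on the vectors before this multiplication, we may assume that $W_j=\varepsilon_jw_j$ for null $j$, with $w_j$ fixed.

List $l$ consists of the *entries* $(j,\operatorname{sign}w_{j,l})$ for null $j$ with $w_{j,l}\ne0$, in decreasing order of $|w_{j,l}|$. Ties are broken arbitrarily. The entry $(j,\sigma)$ has value $\sigma\varepsilon_j$. For a set $L$ of entries, let $V(L)$ and $N(L)$ count its values $+1$ and $-1$, and put $X(L)=V(L)-N(L)$.

Exactly one of $(j,+)$ and $(j,-)$ has value $+1$. Hence every $t$ determines a union $L$ with

$$
V(t)=V(L),\qquad \widehat N(t)\ge N(L). \tag{6}
$$

The values within a single list are independent. Under (C2), we may redefine the $\varepsilon_j$ so that all entries have the form $(j,+)$, and then all distinct entries are independent.

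To *pad* a list is to append entries from new null features. Padding only adds unions.

**Lemma 1.**

(a) *At most $(k+1)^{K-1}$ unions have size $k$.*

(b) *Every union lies on a chain, meaning a nested sequence of unions that runs from the empty set to the set of all entries and gains one entry at each step.*

(c) *For a fixed set $L$ of $k$ entries, $X(L)$ is a sum of at most $k$ independent fair signs. If $n<k/2$, then $P\{N(L)\le n\}\le P\{\mathrm{Bin}(k,\frac12)\le n\}$.*

*Proof.* (a) Each of the first $K-1$ prefix lengths is at most $k$. Once they are fixed, the possible unions are nested, so at most one has size $k$.

(b) Lengthen the prefixes one entry at a time, passing through the given union, and omit repeated sets.

(c) If $L$ contains both entries of exactly $i$ features, these pairs cancel in $X(L)$, and $N(L)$ has the law of $i+\mathrm{Bin}(k-2i,\frac12)$. For $B\sim\mathrm{Bin}(k-2,\frac12)$ and $n<k/2$,

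$$
P\{\mathrm{Bin}(k,\tfrac12)\le n\}-P(B\le n-1)=\tfrac14\{P(B=n)-P(B=n-1)\}\ge0 .
$$

The condition $n<k/2$ is preserved when $(k,n)$ is replaced by $(k-2,n-1)$. Apply the inequality $i$ times. ∎

Let $X_m^*$ be the maximum of $X(L)$ over unions of size $m$, and let $(S_i)$ be a simple random walk started at zero.

**Lemma 2.** *If $K=2$ and both lists have at least $m$ entries, then $EX_m^*\le2E\max_{i\le m}S_i$.*

*Proof.* Write $A_i$ and $B_h$ for the prefixes of the two lists. For $0\le i\le m$, let $h_i$ be the least $h$ with $|A_i\cup B_h|=m$, and put $L_i=A_i\cup B_{h_i}$. These are all the unions of size $m$, and $h_i$ is nonincreasing in $i$.

If $L_i\ne L_{i-1}$, exactly one entry enters and one leaves. The entering entry is at position $i$ of the first list. The leaving entry is at a position in $(h_i,h_{i-1}]$ of the second list.

The successive entering values $e_1,\dots,e_q$, where $q\le m$, thus come from distinct fixed positions of one list. They are independent fair signs. The same holds for the leaving values $f_1,\dots,f_q$. Finally,

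$$
X_m^*\le X(L_0)+\max_{0\le r\le q}\sum_{i\le r}e_i+\max_{0\le r\le q}\sum_{i\le r}(-f_i).
$$

Taking expectations proves the lemma, since $EX(L_0)=0$. ∎

For the next lemma, fix $K,\alpha,c,\lambda$ as in Theorem 4 and set

$$
a(n)=c+\lambda\sqrt n,\qquad v_0=\frac{\alpha s}{1-\alpha},\qquad m=\lfloor2v_0\rfloor .
$$

Call a union *allowed* if

$$
\Delta(L):=\alpha\{s+V(L)\}-N(L)-a(N(L))\ge0 .
$$

For large $s$, the empty union is allowed. Let $V^*$ be the largest $V(L)$ over allowed unions.

**Lemma 3.** *Suppose every list has at least $2m$ entries. With probability $1-o(1/s)$,*

$$
\frac{V^*}{s+V^*}=\alpha+\frac{1-\alpha}{s}\big(X_m^*-\lambda\sqrt{v_0}\big)+O(s^{-0.6}). \tag{7}
$$

*Both error terms are uniform over the lists.*

*Proof.* Consider the event on which both of the following hold:

- $|X(L)|\le(|L|\vee s)^{0.6}$ for every union $L$;
- $|X(L')-X(L)|\le s^{0.4}$ for all unions $L\subseteq L'$ with $|L'|\le2m$ and $|L'\setminus L|\le s^{0.7}$.

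By Hoeffding's inequality [3], a sum of at most $k$ independent fair signs exceeds $y$ in absolute value with probability at most $2e^{-y^2/(2k)}$. By Lemma 1, the event therefore fails with probability at most

$$
2\sum_{k\ge1}(k+1)^{K-1}e^{-(k\vee s)^{0.2}/2}+O(s^{2K})e^{-s^{0.1}/2}=o(1/s).
$$

Work on this event, with $s$ large. Since $V=(|L|+X)/2$,

$$
\Delta=X-a(N)-(1-\alpha)(V-v_0)
=\frac{1+\alpha}{2}X-a(N)-\frac{1-\alpha}{2}(|L|-2v_0). \tag{8}
$$

The second form shows that every union with $|L|\le m-s^{0.65}$ is allowed, and that no union with $|L|\ge m+s^{0.65}$ is allowed.

Take any chain. Let $L$ be its last allowed member and $L_m$ its member of size $m$. Then $\big||L|-m\big|\le s^{0.65}+1$. It follows that

$$
X(L)=X(L_m)+O(s^{0.4}),\quad N(L)=v_0+O(s^{0.65}),\quad a(N(L))=\lambda\sqrt{v_0}+O(s^{0.15}).
$$

One step along the chain changes $\Delta$ by at most $1+\lambda$, and the next member is not allowed. Hence $\Delta(L)=O(1)$. The first form in (8) now gives

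$$
(1-\alpha)\{V(L)-v_0\}=X(L_m)-\lambda\sqrt{v_0}+O(s^{0.4}).
$$

Every union lies on a chain, and $V$ is nondecreasing along chains. Maximizing over chains yields

$$
(1-\alpha)(V^*-v_0)=X_m^*-\lambda\sqrt{v_0}+O(s^{0.4}).
$$

In particular, $V^*-v_0=O(s^{0.6})$. At $v_0$, the function $v/(s+v)$ has value $\alpha$ and derivative $(1-\alpha)^2/s$. Its second derivative is $O(s^{-2})$ on $[0,\infty)$. Taylor's formula gives (7). ∎

### 5.2 Proof of Proposition 1

Let $p$ be the number of distinct indices in the original lists. Remove from $\mathcal G$ all multisets with more than $p$ elements. The family remains increasing, and the original probability is unchanged. Call a set of indices *good* if its multiset of weights lies in this reduced family.

**The interchange.** Suppose one list begins with a prefix $D$ followed by indices $i$ and $j$, where $j$ occurs in no other list. Interchange $i$ and $j$. Let $E$ and $E'$ be the events that a good union exists before and after the interchange. We claim that $P(E)\le P(E')$.

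Let $F$ range over the unions of the other $K-1$ lists. The only prefix that is lost is $D\cup\{i\}$. If $i\in F$, then $F\cup D\cup\{i\}=F\cup D$ is still a union. So every lost union has the form

$$
F\cup D\cup\{i\},\qquad i\notin F. \tag{9}
$$

For each such $F$, the set $F\cup D\cup\{j\}$ is a union after the interchange.

Let $\tau$ exchange the weights $\xi_i$ and $\xi_j$, and take an outcome $\omega\in E\setminus E'$. At $\omega$, some set (9) is good while $F\cup D\cup\{j\}$ is not. Since $\mathcal G$ is increasing, $\xi_i(\omega)>\xi_j(\omega)$. Moreover, $F\cup D\cup\{j\}$ is good at $\tau\omega$, so $\tau\omega\in E'$.

Suppose that an old union $L$ is good at $\tau\omega$. An old union that contains $j$ also contains $i$, so there are three cases.

1. $L$ contains both indices or neither. Then $L$ is not lost, and it is good at $\omega$.
2. $L$ contains $i$ but not $j$, and is not lost. Passing from $\tau\omega$ to $\omega$ raises the weight of $i$, so $L$ is good at $\omega$.
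3. $L$ is lost. Then it has the form (9), and the new union $(L\setminus\{i\})\cup\{j\}$ is good at $\omega$.

Each case contradicts $\omega\notin E'$. Hence $\tau$ maps $E\setminus E'$ into $E'\setminus E$. Since $\tau$ is a measure-preserving involution, the claim follows.

**Separating the lists.** Append $p$ new indices to the first list. Move them to its front, one at a time, by interchanges of the kind above. None of these operations lowers the probability of a good union.

A prefix that now reaches an original entry of this list has more than $p$ elements, so no good union uses it. Delete the original entries from this list.

Repeat the construction for each remaining list, always with new indices and the same $p$. The resulting lists are disjoint. Extending them indefinitely and restoring $\mathcal G$ can only increase the probability. ∎

### 5.3 Proof of Theorem 1

The multisets of signs with $V\ge b(N)$ form an increasing family, because changing a minus to a plus raises $V$ and lowers $N$. The upper bound follows from (6), the monotonicity of $b$, and Proposition 1.

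In Example 1, thresholds produce every choice of prefixes, and $\widehat N=N$. As $q\to\infty$, the crossing events increase to the event defining $P_K(b)$. This proves sharpness.

For $b(n)=xn+u$, that event is $M_1+\dots+M_K\ge u$. Here the $M_l$ are independent maxima of walks with equally likely steps $1$ and $-x$. The drift is negative, so these maxima are finite.

Put $\rho=P(M_1\ge1)$. Upward steps have size one, so the strong Markov property gives $P(M_1\ge k)=\rho^k$. In particular, $\rho<1$. Conditioning on the first step gives $2\rho=1+\rho^{x+1}$. By strict convexity, this equation has just one root in $(0,1)$, so $\rho=\rho_x$.

Thus $\sum_lM_l$ is distributed as the number of successes before the $K$th failure in trials with success probability $\rho_x$. It is at least $u$ exactly when fewer than $K$ failures precede the $u$th success. This is (2). ∎

### 5.4 Proof of Theorem 2

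Example 2 with $m=x$ gives both lower bounds.

For the upper bounds, fix $n\ge0$, put $k_n=x(n+1)+n$, and pad both lists to length at least $k_n$. Suppose that a union has $N\le n$ and $V\ge x(n+1)$. Move along a chain through it to size $k_n$. Shrinking preserves $N\le n$. Growing preserves $V\ge x(n+1)$, which at size $k_n$ again means $N\le n$.

By Lemma 1, the probability that such a union exists is at most

$$
(k_n+1)\,P\{\mathrm{Bin}(k_n,\tfrac12)\le n\}. \tag{10}
$$

For $n=0$ this equals $(x+1)2^{-x}$, which proves the first assertion.

For $n\ge1$, we have $k_n+1=(x+1)(n+1)$ and

$$
\sum_{i\le n}\binom{k_n}{i}\le(ek_n/n)^n\le\{2e(x+1)\}^n .
$$

So (10) is at most $(x+1)2^{-x}(n+1)z^n$, where $z=e(x+1)2^{-x}$. For $x\ge4$ we have $z<1$, and summing over $n\ge0$ proves the second assertion.

Finally, $\rho_x\le\rho_2<1$ and $2\rho_x=1+\rho_x^{x+1}$, so $(2\rho_x)^x\to1$. The right side of (3) is therefore asymptotic to $x2^{-x-1}$. ∎

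### 5.5 Proof of Theorem 3

For real $x>1$, let $Z=\max_L\{V(L)-xN(L)\}\ge0$. Let $M$ be the maximum of a walk with equally likely steps $1$ and $-x$.

Kingman's inequality [7] states that a walk with i.i.d. steps $\xi$ of negative mean and finite variance has expected maximum at most $\operatorname{Var}(\xi)/(2|E\xi|)$. Thus

$$
EM\le\frac{(1+x)^2}{4(x-1)}.
$$

Under (C2), Proposition 1 gives $EZ\le K\,EM$.

In general, redefine the $\varepsilon_j$ so that $w_{j,1}\ge0$. Split each list into its entries $(j,+)$ and its entries $(j,-)$. The first kind forms at most $K$ lists, and the second at most $K-1$. Within each kind, distinct entries have independent values. Every union splits into one union of each kind, and $V-xN$ is additive. Two applications of Proposition 1 give $EZ\le(2K-1)EM$.

On $\{R(\hat t)\ge r\}$, relation (6) implies $\mathrm{FDP}(\hat t)\le x\alpha+Z/r$. With $x=1+\delta$ and $k=K'/r$, the expectation in the theorem is at most

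$$
\alpha+\delta(\alpha+k/4)+k/\delta+k .
$$

The minimum over $\delta>0$ is $\alpha+2\sqrt{k(\alpha+k/4)}+k$, which is at most $\alpha+2\sqrt{k\alpha}+2k$. ∎

### 5.6 Proof of Theorem 4

**Upper bounds.** Pad every list to length at least $2m$. If $\hat t$ is feasible and retains $\mathcal A$, then $R(\hat t)=s+V(\hat t)$. By (1) and (6), its union is allowed. Hence

$$
\mathrm{FDP}(\hat t)\,I\{\mathcal A\subseteq\widehat{\mathcal A}(\hat t)\}\le\frac{V^*}{s+V^*}.
$$

We have $|X_m^*|\le m=O(s)$ and $(1-\alpha)\sqrt{v_0}/s=\sqrt{\alpha(1-\alpha)/s}$. Lemma 3 therefore gives, uniformly over the lists,

$$
E\frac{V^*}{s+V^*}=\alpha+\Big\{\frac{EX_m^*}{\sqrt{v_0}}-\lambda+o(1)\Big\}\sqrt{\frac{\alpha(1-\alpha)}s}. \tag{11}
$$

In case 1, apply Proposition 1 to the multisets of size $m$ with sum at least $y$, for each $y$. It shows that $X_m^*$ is stochastically dominated by

$$
\max_{i_1+\dots+i_K=m}\ \sum_{l=1}^KS^{(l)}_{i_l}, \tag{12}
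$$

where the $S^{(l)}$ are independent simple random walks. After division by $\sqrt m$, this maximum converges in law to the Brownian maximum defining $\kappa_K$, by Donsker's theorem. Doob's inequality bounds its second moment, so the means also converge. Since $m\sim2v_0$, the mean of (12) is $(\kappa_K+o(1))\sqrt{v_0}$.

In case 2, Lemma 2 and $E\max_{i\le m}S_i\sim\sqrt{2m/\pi}$ give

$$
EX_m^*\le(4/\sqrt\pi+o(1))\sqrt{v_0}.
$$

Substituting in (11) proves both upper bounds.

**Attainment.** In case 1, take Example 1 with $q=2m$. Then $X_m^*$ has the law of (12).

In case 2, take Example 2. Append to each list $m$ new null features, with magnitudes $1,\dots,m$ in that coordinate and zero in the other. By (5), $X_m^*=2\max_iS_i-S_m$, so equality holds in Lemma 2.

In both cases, add $s$ active features with $W_j=(3m,0,\dots,0)$. Every union is produced by thresholds that also select all the active features. If $t_1>3m$, lowering it to $3m$ adds these features without changing $\widehat N$.

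For large $s$, the greatest feasible number of discoveries is therefore $s+V^*$, and every maximizer retains $\mathcal A$. A minimal feasible vector below a maximizer is again a maximizer. Its FDP is exactly $V^*/(s+V^*)$, so (11) gives (4).

In case 2 we also have $X_m^*\ge|S_m|$. When $\lambda=0$, relation (7) and the central limit theorem give $P(\mathrm{FDP}>\alpha)\to1$.

**The constants.** The process $B_1(y)+B_2(1-y)-B_2(1)$ is $\sqrt2$ times a standard Brownian motion on $[0,1]$. Its maximum has mean $2/\sqrt\pi$, so $\kappa_2=\sqrt{8/\pi}$.

For $K\ge2$, divide the unit time equally among $h=\lfloor K/2\rfloor$ pairs of coordinates and maximize within each pair. Brownian scaling gives $\kappa_K\ge\sqrt h\,\kappa_2$. For $K=1$, both sides of the stated inequality are zero. ∎

### 5.7 Proof of Proposition 2

Since $\varphi$ is not a disjunction, some inclusion-minimal set $I$ of inputs that makes it true has at least two elements.

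Set $W_{j,l}=0$ for $l\notin I$. In two coordinates of $I$, use $\varepsilon_jj$ and $\varepsilon_j(p+1-j)$. In the other coordinates of $I$, use $\varepsilon_j$ with threshold $1$. These statistics satisfy (C1) and (C2), and a feature is selected exactly when all its coordinates in $I$ pass.

The two free thresholds can isolate any interval of indices. Then $V$ and $\widehat N$ count the plus and minus signs in that interval.

Split the indices into blocks of length $h=\lfloor\frac12\log_2p\rfloor$. The probability that no block consists only of pluses is

$$
(1-2^{-h})^{\lfloor p/h\rfloor}\to0 .
$$

Such a block has $\widehat N=0$ and $V=h$. It violates any finite envelope for large $p$, and it is feasible once $\alpha h\ge c$. All features are null and every feasible selection is nonempty, so every feasible selection has FDP one. ∎
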